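\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Assumption}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mbbg}{\mathbb{G}}
\newcommand{\mbbh}{\mathbb{H}}
\newcommand{\mbbr}{\mathbb{R}}
\newcommand{\mbbs}{\mathbb{S}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\Gam}{\Gamma}
\newcommand{\Sig}{\Sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\p}{\partial}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\sumj}{\sum_{j=1}^{n}}
\newcommand{\sumi}{\sum_{i=1}^{k}}
\newcommand{\intj}{\int_{t_{j-1}}^{t_j}}
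\newcommand{\tes}{\hat{\theta}_{n}}
\newcommand{\aes}{\hat{\alpha}_{n}}
\newcommand{\ges}{\hat{\gamma}_{n}}
\newcommand{\btes}{\hat{\theta}_{n}^{\mathbf{B}}}
\newcommand{\pb}{P^{\mathbf{B}}}
\newcommand{\uX}{\underline{X}}
\DeclareMathOperator{\diag}{diag}

\title[A short proof of bootstrap consistency for L\'evy driven SDE models]
{A short proof of bootstrap consistency for misspecified ergodic L\'evy driven stochastic differential equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uehara showed that a weighted block bootstrap approximates the law of the Gaussian quasi-likelihood estimator of an ergodic stochastic differential equation, for Wiener or pure-jump noise and for correct or misspecified coefficients.
We give a short proof of this theorem, including its stochastic expansions.
It rests on one identity for weighted sums and a fourth moment bound for a martingale, treats the estimator and its bootstrap version together, and needs weaker conditions on the noise, the weights and the number of blocks.
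We also correct some misprints in the statement, and show by an example that its last assertion requires the limit law to have no degenerate coordinate.
\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a real-valued solution of
\begin{equation}\label{dg}
dX_t=A(X_t)dt+C(X_{t-})dZ_t,
\end{equation}
where
\begin{itemize}
\item $Z$ is a standard Wiener process (the \emph{diffusion case}, in which we also write $W$ for $Z$) or a L\'evy process without Gaussian part (the \emph{pure-jump case});
\item $X_0$ is independent of $Z$;
\item $(\mcf_t)$ is the augmented filtration generated by $X_0$ and $Z$.
\end{itemize}
The process is recorded at times $t_j=jh_n$, $0\le j\le n$, with $T_n=nh_n\to\infty$ and $nh_n^2\to0$. To these data one fits the model
\begin{equation}\label{Model}
dX_t=a(X_t,\al)dt+c(X_{t-},\gam)dZ_t.
\end{equation}
Its parameter $\theta=(\gam,\al)$ ranges over a product $\Theta=\Theta_\gam\times\Theta_\al\subset\mbbr^{p_\gam}\times\mbbr^{p_\al}$ of bounded convex domains.
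The model is \emph{correctly specified} if $(A,C)=(a(\cdot,\al),c(\cdot,\gam))$ for some $\theta\in\Theta$, and \emph{misspecified} otherwise. With two kinds of noise, this makes four cases.

The Gaussian quasi-maximum likelihood estimator (GQMLE) is asymptotically normal in each of them: see \cite{Kes97} and \cite{Mas13} for correct models, and \cite{UchYos11} and \cite{Ueh19} for misspecified ones.
Its rate and limit variance depend on the case, which the statistician does not know.
Uehara \cite[Theorem 3.7]{Ueh20} showed that a single weighted block bootstrap, with a data-driven normalization, works in all four.
His proof, the only one we know, bounds the squared block sums of each discretization error and computes the limits of squared block integrals separately for each noise.
It then constructs the bootstrap estimator one parameter at a time, following \cite{ChaBos05}, by means of Taylor expansions on growing balls, Sobolev's inequality and a topological existence theorem for roots.
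The limit law of the GQMLE is taken from the earlier literature.

The purpose of this paper is to replace that argument by three simple steps.
\begin{enumerate}
\item Under the joint law of data and weights, the weights are just a step function inside a stochastic integral. Discretization errors can then be removed without regard to blocks. One identity gives both the martingale approximation of the score and a uniform law of large numbers.
\item The block increments of the approximating martingale have fourth moments of the right order, and the Markov property gives their conditional covariances. This yields the original and the bootstrap central limit theorems at once, for both noises.
\item A maximizer of the weighted quasi-likelihood is consistent, hence interior, hence a root. The mean value theorem does the rest.
\end{enumerate}
No lemma of \cite{Ueh20} and no limit theorem for the GQMLE is assumed.

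The individual devices are not new.
Martingale approximation by a Poisson equation is classical \cite{Bha82}. It was brought to this problem in \cite{UchYos11} and, together with martingale representation, in \cite{Ueh19}.
The telescoping of the bias within blocks and the outline of the proof of Proposition \ref{balance} come from \cite{Ueh20}.
Step (3) is the usual treatment of extremum estimators, applied to block bootstraps in \cite{GonWhi04}.
For the passage between conditional and joint laws see \cite{CheHua10} and \cite{BucKoj19}.
The bootstrap variance in step (2) is a batch means estimator (cf.\ \cite{FleJon10}).

We use the following notation.
The index $n$ is dropped from $h_n$ and $T_n$, and estimates are meant for large $n$.
We write $\|\cdot\|_q$ for the $L^q$-norm, $v^{\otimes2}=vv^\top$, $\D_jY=Y_{t_j}-Y_{t_{j-1}}$, and $\pi(f)=\int fd\pi$.
For a function $f(x,\theta)$ we put $f_s(\theta)=f(X_s,\theta)$.
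The letter $R$ stands for a function of polynomial growth, and $\lesssim$ for an inequality up to a constant factor. Both may change from line to line but do not depend on $n$.
The semigroup and generator of $X$ are $P_t$ and $\mca$, and $E^x$, $E^\pi$ indicate the initial condition.
The L\'evy measure and compensated jump measure of $Z$ are $\nu_0$ and $\tilde N$.

Section \ref{Notations} contains the estimator and the assumptions, and Section \ref{Bootstrap} the results.
Section \ref{Example} gives the degenerate example.
The proofs occupy Section \ref{Proofs}.

\section{Gaussian quasi-likelihood estimation and assumptions}\label{Notations}
The stepwise Gaussian quasi-likelihoods are
\begin{align*}
\mbbh_{1,n}(\gam)&=-\frac{1}{2h}\sumj\left\{h\log c^2_{t_{j-1}}(\gam)+\frac{(\D_jX)^2}{c^2_{t_{j-1}}(\gam)}\right\},\\
\mbbh_{2,n}(\al,\gam)&=-\frac{1}{2h}\sumj\frac{(\D_jX-ha_{t_{j-1}}(\al))^2}{c^2_{t_{j-1}}(\gam)}.
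\end{align*}
The GQMLE $\tes=(\ges,\aes)$ consists of a maximizer $\ges$ of $\mbbh_{1,n}$ over $\bar\Theta_\gam$ and a maximizer $\aes$ of $\mbbh_{2,n}(\cdot,\ges)$ over $\bar\Theta_\al$.

\begin{Assumption}\label{Smoothness}
$A$ and $C$ are Lipschitz and have second derivatives of polynomial growth.
For $i\le1$ and $m\le3$, the functions $\p_x^i\p_\al^ma$, $\p_x^i\p_\gam^mc$ and $1/c$ extend continuously to $\mbbr\times\bar\Theta$ and are bounded in absolute value by $R(x)$.
\end{Assumption}

\begin{Assumption}\label{Stability}
There is a probability measure $\pi_0$ with the following property. For each $q>0$ there are $K,\lambda>0$ such that
\[
|P_t\varphi(x)-\pi_0(\varphi)|\le Ke^{-\lambda t}(1+|x|^q),\qquad t\ge0,\ x\in\mbbr,
\]
for all measurable $\varphi$ with $|\varphi|\le1+|\cdot|^q$. Moreover, $\sup_tE|X_t|^q<\infty$ for each $q>0$.
\end{Assumption}

Thus $\pi_0$ is invariant and has all moments. The target $\theta^\star=(\gam^\star,\al^\star)$ is defined through
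\[
\mbbh_1(\gam)=-\frac12\pi_0\left(\log c^2(\cdot,\gam)+\frac{C^2}{c^2(\cdot,\gam)}\right),\qquad
\mbbh_2(\al)=-\frac12\pi_0\left(\frac{(A-a(\cdot,\al))^2}{c^2(\cdot,\gam^\star)}\right).
\]

\begin{Assumption}\label{Identifiability}
There are $\theta^\star\in\Theta$ and $\chi>0$ such that, on $\Theta$,
\[
\mbbh_1(\gam)-\mbbh_1(\gam^\star)\le-\chi|\gam-\gam^\star|^2,\qquad
\mbbh_2(\al)-\mbbh_2(\al^\star)\le-\chi|\al-\al^\star|^2.
\]
\end{Assumption}

In a correctly specified model $\theta^\star$ is the true value. An omitted parameter will mean $\theta^\star$.
By Assumption \ref{Identifiability}, the Hessians $\Gam_\gam=\p_\gam^{\otimes2}\mbbh_1(\gam^\star)$ and $\Gam_\al=\p_\al^{\otimes2}\mbbh_2(\al^\star)$ are negative definite.
The gradients vanish, which says that the misspecification bias
\[
\beta=(\beta_1,\beta_2)=\left(\frac{\p_\gam c}{c^3}(c^2-C^2),\ \frac{\p_\al a}{c^2}(A-a)\right)
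\]
satisfies $\pi_0(\beta)=0$.

\begin{Assumption}\label{Moments}
\begin{enumerate}
\item In the diffusion case, the equations $\mca f_1=-\beta_1$ and $\mca f_2=\beta_2$ have classical ($C^2$) solutions with $|f_l|+|\p_xf_l|\le R$, $l=1,2$.
\item In the pure-jump case, $Z_1$ has mean $0$, variance $1$ and moments of all orders.
\end{enumerate}
\end{Assumption}

Three comments are in order.
\begin{itemize}
\item These conditions are contained in Assumptions 2.1--2.5 of \cite{Ueh20}. We do not need the bound on the Blumenthal--Getoor index imposed there, nor parameter derivatives of order four and five.
\item Throughout, $\pi_0(C^2)>0$. This is tacit in \cite{Ueh20}, where one divides by it. If it fails, the stationary solution of \eqref{dg} is constant in time and its statistic $b_{1,n}$ below is $0/0$.
\item By Assumption \ref{Stability}, the integral
\begin{equation}\label{g}
g=(g_1,g_2)=\int_0^\infty P_t\beta\,dt
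\end{equation}
converges locally uniformly, $|g|\le R$, and $P_tg-g=-\int_0^tP_s\beta\,ds$.
Solutions of \eqref{dg} are $L^2$-continuous in the starting point and have locally bounded moments. Hence each $P_t\beta$ is continuous, and so is $g$.
In the pure-jump case, $g_1$ and $g_2$ are the solutions of the extended Poisson equations used in \cite{Ueh19,Ueh20}.
In the diffusion case, letting $t\to\infty$ in Dynkin's formula shows that $g=(f_1,-f_2)$ up to an additive constant.
\end{itemize}

\section{Main results}\label{Bootstrap}
\subsection{Adjustment of the convergence rate}
We speak of the \emph{fast case} when $Z=W$ and $C^2\equiv c^2(\cdot,\gam^\star)$. Let $d_n=h$ in the fast case and $d_n=1$ otherwise. The rate of $\tes$ will turn out to be
\[
A_n=\diag\big(\sqrt{T/d_n}\,I_{p_\gam},\ \sqrt T\,I_{p_\al}\big).
\]
The observable substitute for $d_n$ introduced in \cite{Ueh20} is $b_n=b_{1,n}+\rho(U_n)$, where $\rho(x)=\exp(-|x|-1/|x|)$, $\rho(0)=0$, and
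\[
b_{1,n}=\frac{\sumj(\D_jX)^4}{\sumj(\D_jX)^2},\qquad
U_n=\frac1n\sumj\left[\frac{(\D_jX)^4}{3h^2}-\frac{2(\D_jX)^2}{h}c^2_{t_{j-1}}(\ges)+c^4_{t_{j-1}}(\ges)\right].
\]

\begin{Prop}\label{balance}
Under Assumptions \ref{Smoothness}--\ref{Moments}, $b_n/d_n\cip b^\star\in(0,\infty)$, where
\[
b^\star=\begin{cases}
3\pi_0(C^4)/\pi_0(C^2)&\text{in the fast case},\\
\rho\big(\pi_0((C^2-c^2)^2)\big)&\text{in the remaining diffusion case},\\
\int z^4\nu_0(dz)\,\pi_0(C^4)/\pi_0(C^2)&\text{in the pure-jump case}.
\end{cases}
\]
\end{Prop}

Let $\hat A_n$ be $A_n$ with $b_n$ in place of $d_n$, and let $\hat B_n=\hat A_n/T$. The proposition says that $\hat A_nA_n^{-1}\cip B^\star:=\diag((b^\star)^{-1/2}I_{p_\gam},I_{p_\al})$.

\subsection{The bootstrap estimator}
Let $k=k_n$ divide $n$, and cut $(0,T]$ into $k$ blocks of length $\ell=T/k$.
A sequence $u=(u_i)_{i\le k}$ is identified with the step function $u(s)=u_i$, $s\in((i-1)\ell,i\ell]$.

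\begin{Assumption}\label{weights}
$k\to\infty$ and $k/T\to0$. The weights $w_1,w_2,\dots$ are i.i.d.\ with mean $1$ and variance $1$, and are independent of $(X_0,Z)$.
\end{Assumption}

Write $\pb$ for conditional probability given $(X_0,Z)$, and $r_{nB}$ for any random vector with $\pb(|r_{nB}|>\ep)\cip0$ for all $\ep>0$. Put
\[
\Psi^u(\theta)=\begin{pmatrix}\Psi_1^u(\gam)\\ \Psi_2^u(\gam,\al)\end{pmatrix}
=\frac1T\sumj u(t_j)\begin{pmatrix}
\dfrac{\p_\gam c_{t_{j-1}}(\gam)}{c^3_{t_{j-1}}(\gam)}\left[hc^2_{t_{j-1}}(\gam)-(\D_jX)^2\right]\\[4mm]
\dfrac{\p_\al a_{t_{j-1}}(\al)}{c^2_{t_{j-1}}(\gam)}\left[\D_jX-ha_{t_{j-1}}(\al)\right]\end{pmatrix}.
\]
The bootstrap estimator is a root of $\mbbg_n^{\mathbf B}(\theta)=T(\Psi_1^w(\gam),\Psi_2^w(\ges,\al))$. As in the proof in \cite{Ueh20}, a root close to $\tes$ is meant.
The normalized bootstrap score is
\[
\mbbs_n=\hat A_n\Psi^{w-1}(\tes).
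\]
Finally, let $J=\diag(I_{p_\gam},-I_{p_\al})$ and
\[
\hat\Gam_n=\begin{pmatrix}\frac1n\p_\gam^{\otimes2}\mbbh_{1,n}(\ges)&O\\[1mm]
\frac1T\p_\gam\p_\al\mbbh_{2,n}(\aes,\ges)&\frac1T\p_\al^{\otimes2}\mbbh_{2,n}(\aes,\ges)\end{pmatrix}=-J\,\p_\theta\Psi^1(\tes),
\]
and let $\bar\Gam_n$ be the block diagonal part of $\hat\Gam_n$.

\begin{Thm}\label{se}
Let Assumptions \ref{Smoothness}--\ref{Moments} and \ref{weights} hold. There are measurable functions $\btes$ of the observations and the weights such that
\begin{equation}\label{exist}
\pb\big(\btes\in\Theta,\ \mbbg_n^{\mathbf B}(\btes)=0\big)=1-o_p(1),\qquad\btes-\tes=r_{nB}.
\end{equation}
For every such sequence,
\begin{align}
\hat A_n\bar\Gam_n(\btes-\tes)&=J\mbbs_n+r_{nB},\label{se1}\\
\mbbs_n&=\hat B_n\sumi(w_i-1)(M_{i\ell}-M_{(i-1)\ell})+r_{nB}.\label{se2}
\end{align}
Here $M_0=0$, and for $s\in(t_{j-1},t_j]$ the martingale $M$ is given as follows.
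\begin{itemize}
\item Correctly specified diffusion case:
\begin{equation}\label{M1}
dM_s=\begin{pmatrix}-2(\p_\gam c/c)_{t_{j-1}}(W_s-W_{t_{j-1}})\\ (\p_\al a/c)_{t_{j-1}}\end{pmatrix}dW_s.
\end{equation}
\item Misspecified diffusion case:
\begin{equation}\label{M2}
dM_s=\begin{pmatrix}\p_xf_1(X_s)\\ (\p_\al a/c^2)_s-\p_xf_2(X_s)\end{pmatrix}C_s\,dW_s,
\end{equation}
except that the first row is that of \eqref{M1} if $C^2\equiv c^2$.
\item Correctly specified pure-jump case:
\begin{equation}\label{M3}
dM_s=\int_\mbbr\begin{pmatrix}-(\p_\gam c/c)_{s-}z^2\\ (\p_\al a/c)_{s-}z\end{pmatrix}\tilde N(ds,dz).
\end{equation}
\item Misspecified pure-jump case:
\begin{equation}\label{M4}
dM_s=\int_\mbbr\begin{pmatrix}-(\p_\gam c/c^3)_{s-}C_{s-}^2z^2+g_1(X_{s-}+C_{s-}z)-g_1(X_{s-})\\
(\p_\al a/c^2)_{s-}C_{s-}z+g_2(X_{s-}+C_{s-}z)-g_2(X_{s-})\end{pmatrix}\tilde N(ds,dz).
\end{equation}
\end{itemize}
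In every case the limit $\Sig=\lim h^{-1}E^{\pi_0}[(T^{-1/2}A_nM_h)^{\otimes2}]$ exists. The law of $\hat A_n\hat\Gam_n(\tes-\theta^\star)$ and, in probability, the $\pb$-law of $\hat A_n\bar\Gam_n(\btes-\tes)$ converge weakly to $N(0,B^\star J\Sig JB^\star)$.
If no diagonal entry of $\Sig$ is zero, which is automatic for correctly specified models, then
\begin{equation}\label{kol}
\sup_{x\in\mbbr^{p_\gam+p_\al}}\left|\pb\big(\hat A_n\bar\Gam_n(\btes-\tes)\le x\big)-P\big(\hat A_n\hat\Gam_n(\tes-\theta^\star)\le x\big)\right|\cip0.
\end{equation}
\end{Thm}

\begin{Rem}
This is \cite[Theorem 3.7]{Ueh20} with the following corrections, each of which is needed.
\begin{enumerate}
\item Assumption 3.3 there reads $E[w_i]=E[w_i^2]=1$, which forces $w_i=1$. Unit variance is meant, as for the beta weights used in that paper.
\item It also asks only that $k=O(T^\delta)$ for some $\delta\in(1/2,1)$. This allows $k=1$, for which $\btes=\tes$. The proof there uses $\sqrt T=o(k)$, whereas $k\to\infty$ suffices here.
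\item The matrix $J$ in \eqref{se1} and the leading minus signs in \eqref{M1}, \eqref{M3} and \eqref{M4} are missing there. The former appears because $\Psi^1=(-n^{-1}\p_\gam\mbbh_{1,n},T^{-1}\p_\al\mbbh_{2,n})$, and the latter because $(\D_jX)^2$ enters $\Psi_1^u$ with a minus sign.
\item Assertion \eqref{kol} is stated there with no condition on $\Sig$. Section \ref{Example} shows that it is false in that generality.
\end{enumerate}
On the other hand, our weights may be negative and need no moment beyond the second.
\end{Rem}

\section{A degenerate example}\label{Example}
Take bounded weights and
\[
dX_t=-X_tdt+(2+\sin X_t)dW_t,\quad X_0=0,\qquad a(x,\al)=\al,\quad c(x,\gam)=\gam,
\]
with $\Theta=(1/2,4)\times(-1,1)$.
Assumption \ref{Stability} follows from uniform ellipticity and the Lyapunov functions $(1+x^2)^{q/2}$ \cite[Theorem 6.1]{MeyTwe93}.
Assumption \ref{Identifiability} holds with $(\gam^\star)^2=\pi_0(C^2)$ and $\al^\star=\pi_0(A)=0$.
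The invariant density $p$ satisfies $(C^2p)(x)\propto\exp(-\int_0^x2yC^{-2}(y)dy)$, so Assumption \ref{Moments} holds with
\[
\p_xf_1(x)=-\frac{2}{(C^2p)(x)}\int_{-\infty}^x\beta_1(y)p(y)dy,\qquad f_2(x)=\frac{x}{(\gam^\star)^2}.
\]
The second row of \eqref{M2} vanishes, and hence so does the drift entry of $\Sig$.

Let $D_i=X_{i\ell}-X_{(i-1)\ell}$. With probability tending to one, $\aes=X_T/T$, its bootstrap version is $\sum_iw_iD_i/(\ell\sum_iw_i)$, and the second row of $\hat\Gam_n$ is $(0,-\ges^{-2})$.
The drift coordinates $Y_n^{\mathbf B}$ and $Y_n$ of the two vectors in \eqref{kol} therefore satisfy, under the joint law of data and weights,
\[
\sqrt{T/k}\,Y_n\cip0,\qquad\sqrt{T/k}\,Y_n^{\mathbf B}=-\frac{V_n}{(\gam^\star)^2}+o_p(1),\qquad V_n=\frac1{\sqrt k}\sumi(w_i-1)D_i.
\]
By Assumption \ref{Stability}, $E[V_n^2]=k^{-1}\sum_iE[D_i^2]$ tends to twice the variance of $\pi_0$, while $E[V_n^4]\lesssim1$. So $V_n$ does not tend to $0$ in probability.
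If \eqref{kol} held, then taking marginals and expectations would show that the Kolmogorov distance between the laws of $Y_n$ and $Y_n^{\mathbf B}$ tends to $0$.
This distance is invariant under scaling, so we would get $V_n\cip0$. Thus \eqref{kol} fails.

\section{Proofs}\label{Proofs}
We work under the joint law of $(X_0,Z)$ and the weights. Since $P(|r|>\ep)=E[\pb(|r|>\ep)]$, the symbols $r_{nB}$ and $o_p(1)$ then mean the same thing. The letter $u$ denotes one of the sequences $1$, $w$ and $w-1$.

Let $Q_t=[Z]_t-t$, so that $Q=0$ in the diffusion case and $dQ_s=\int z^2\tilde N(ds,dz)$ in the pure-jump case. Put $\ep_q(t)=t^{q/2}$ in the first case and $\ep_q(t)=t$ in the second.
The inequalities of Burkholder and Kunita \cite[Section 4.4]{App09} and Gronwall's lemma give the standard bounds
\begin{equation}\label{mom}
E\Big|\int_v^{v+t}H_sdY_s\Big|^q\lesssim\ep_q(t)\sup_{v<s\le v+t}E|H_s|^q,\qquad E^x|X_t-x|^q\le\ep_q(t)R(x),
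\end{equation}
for $q\ge2$, $t\le3$, $Y\in\{Z,Q\}$ and predictable $H$. As $C$ is Lipschitz, they combine to
\begin{equation}\label{euler}
E\big|X_s-X_{t_{j-1}}-C_{t_{j-1}}(Z_s-Z_{t_{j-1}})\big|^q\lesssim\ep_q(h)^2,\qquad s\in[t_{j-1},t_j].
\end{equation}
Call an $(\mcf_t)$-predictable process $H=H^n$ \emph{small} if $\sup_{s\le T}\|H_s\|_2\lesssim\sqrt h$. Since $u$ is independent of $(X_0,Z)$ and $Th\to0$, a small process satisfies
\begin{equation}\label{small}
\Big\|\int_0^TuH\,ds\Big\|_1\lesssim T\sqrt h=o(\sqrt T),\qquad\Big\|\int_0^TuH\,dY\Big\|_2\lesssim\sqrt{Th}=o(\sqrt T).
\end{equation}

\subsection{Auxiliary results for weighted sums}

\begin{Lem}\label{sum}
For $r=0,1,2$, let $\phi_r$, $\p_x\phi_r$, $\p_\theta\phi_r$ and $\p_x\p_\theta\phi_r$ be continuous on $\mbbr\times\bar\Theta$ and bounded by $R(x)$. Put $\bar\phi=\phi_0+\phi_1A+\phi_2C^2$ and
\[
\Phi^u(\theta)=\sumj u(t_j)\left\{\phi_0(X_{t_{j-1}},\theta)h+\phi_1(X_{t_{j-1}},\theta)\D_jX+\phi_2(X_{t_{j-1}},\theta)(\D_jX)^2\right\}.
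\]
Then, with all functions evaluated at any fixed $\theta$,
\begin{equation}\label{ident}
\Phi^u=\int_0^Tu(s)\left\{\bar\phi_s\,ds+(\phi_1C)_{s-}dZ_s+(\phi_2C^2)_{s-}dQ_s\right\}+o_p(\sqrt T).
\end{equation}
Moreover,
\begin{equation}\label{ulln}
\sup_{\theta\in\bar\Theta}\left|T^{-1}\Phi^u(\theta)-E[u_1]\,\pi_0(\bar\phi(\cdot,\theta))\right|\cip0.
\end{equation}
\end{Lem}

\begin{proof}
Let $\uX_s=X_{t_{j-1}}$ for $s\in(t_{j-1},t_j]$. It\^o's formula for $(\D_jX)^2$ gives the exact identity
\begin{align*}
\Phi^u=\int_0^Tu(s)\Big[&\phi_0(\uX_s)ds+\phi_2(\uX_s)C_{s-}^2(ds+dQ_s)\\
&+\big\{\phi_1(\uX_s)+2\phi_2(\uX_s)(X_{s-}-\uX_s)\big\}(A_{s-}ds+C_{s-}dZ_s)\Big].
\end{align*}
Replacing $\uX_s$ by $X_{s-}$ changes each coefficient in the bracket by at most $R(\uX_s)(|X_{s-}-\uX_s|+|X_{s-}-\uX_s|^m)$ for some $m\ge2$. This is small by \eqref{mom}, so \eqref{small} gives \eqref{ident}.

The stochastic integrals in \eqref{ident} are $O(\sqrt T)$ in $L^2$. For $\varphi=\bar\phi-\pi_0(\bar\phi)$, the Markov property and Assumption \ref{Stability} give $|E[\varphi_s\varphi_t]|\lesssim e^{-\lambda|t-s|}$, so $\int_0^Tu(s)\varphi_sds$ is also $O(\sqrt T)$ in $L^2$.
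As $T^{-1}\int_0^Tu\,ds=k^{-1}\sum_iu_i\cip E[u_1]$, we obtain the convergence in \eqref{ulln} at each $\theta$.

The limit is continuous and $\bar\Theta$ is compact and convex, so uniformity follows once $E\sup_\theta|\p_\theta\Phi^u|\lesssim T$.
Put $\Pi(x,\theta)=\int_0^x\p_\theta\phi_1(y,\theta)dy$. By Taylor's formula, the $\theta$-derivative of the $j$-th brace in $\Phi^u$ differs from $\Pi_{t_j}(\theta)-\Pi_{t_{j-1}}(\theta)$ by at most
\[
R(X_{t_{j-1}})(h+|\D_jX|^2+|\D_jX|^m),
\]
which has expectation $O(h)$. The increments of $\Pi$ telescope within each block, and $|\Pi|\le R$. Hence $E\sup_\theta|\p_\theta\Phi^u|\lesssim k+T\lesssim T$.
\end{proof}

In the correctly specified diffusion case $\p_xf_2=0$, so the integrands in the second rows of \eqref{M1} and \eqref{M2} differ by a small process.
Exchanging them affects neither \eqref{se2}, by \eqref{small}, nor the limit defining $\Sig$. From now on we therefore take the second row from \eqref{M2} for every diffusion. Put
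\[
\bar M=T^{-1/2}A_nM,\qquad\xi_i=T^{-1/2}(\bar M_{i\ell}-\bar M_{(i-1)\ell}).
\]
Thus $\bar M=M$, except that the first row is divided by $\sqrt h$ in the fast case.

\begin{Lem}\label{mart}
For $u=1$ and for $u=w-1$, we have $A_n\Psi^u(\theta^\star)=\sumi u_i\xi_i+o_p(1)$.
\end{Lem}

\begin{proof}
By \eqref{g} and the Markov property,
\begin{equation}\label{L}
L_t=g(X_t)-g(X_0)+\int_0^t\beta(X_s)ds
\end{equation}
is a martingale with finite second moments. In the diffusion case, $dL_s=\p_xg(X_s)C_sdW_s$ by It\^o's formula.
In the pure-jump case, every $(\mcf_t)$-martingale starting at $0$ is the $\tilde N$-integral of a predictable function $H(s,z)$ \cite[Theorem III.4.34]{JacShi03}.
Since $g$ is continuous, comparing jumps in \eqref{L} shows that the integrand of $L$ is
\[
H(s,z)=g(X_{s-}+C_{s-}z)-g(X_{s-})
\]
outside a predictable set which is null for the jump measure, and hence for its compensator.

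Now $T\Psi^u(\theta^\star)$ is a vector of sums $\Phi^u$, with $\phi_1=(0,\p_\al a/c^2)$, $\phi_2=(-\p_\gam c/c^3,0)$ and $\bar\phi=\beta$. Leave aside the first row in the fast case. Since $g=0$ for correct models, \eqref{M2}--\eqref{M4} all say that
\begin{equation}\label{ML}
dM_s=dL_s+(\phi_1C)_{s-}dZ_s+(\phi_2C^2)_{s-}dQ_s.
\end{equation}
So \eqref{ident} and \eqref{L} give
\[
T\Psi^u(\theta^\star)=\int_0^Tu\,dM-\sumi u_i\{g(X_{i\ell})-g(X_{(i-1)\ell})\}+o_p(\sqrt T).
\]
For $u=1$ the sum telescopes and is $O_p(1)$. For $u=w-1$ its terms are orthogonal, so it is $O_p(\sqrt k)=o_p(\sqrt T)$. This is the claim.

It remains to treat the first row in the fast case, where $c^2=C^2$. With $K_s=C_s^2-C_{t_{j-1}}^2+2(X_s-X_{t_{j-1}})A_s$ on $[t_{j-1},t_j]$, It\^o's formula and integration by parts give
\[
(\D_jX)^2-hC^2_{t_{j-1}}=\intj(t_j-s)dK_s+2\intj(X_s-X_{t_{j-1}})C_sdW_s.
\]
Since $\p_xA$ and $\p_xC$ are locally Lipschitz, It\^o's formula applies to $K$, and the coefficients of $dK_s$ have bounded moments of all orders. By \eqref{mom} and \eqref{euler},
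\[
\big\|(X_s-X_{t_{j-1}})C_s-C_{t_{j-1}}^2(W_s-W_{t_{j-1}})\big\|_4\lesssim h.
\]
Multiply the identity by $-h^{-1/2}(\p_\gam c/c^3)_{t_{j-1}}$. Its right side becomes the first row of $\D_j\bar M$ plus integrals of small processes. Summing with weights $u(t_j)$ and using \eqref{small} finishes the proof.
\end{proof}

\begin{Lem}\label{clt}
The limit $\Sig$ exists, $\sumi\xi_i\cil N(0,\Sig)$, and the $\pb$-law of $\sumi(w_i-1)\xi_i$ converges weakly to $N(0,\Sig)$ in probability.
\end{Lem}

\begin{proof}
Let $\Sig_n=h^{-1}E^{\pi_0}[\bar M_h^{\otimes2}]$. By the It\^o isometry and stationarity, $\Sig_n$ does not depend on $n$, except for its off-diagonal block in the fast case. That block is
\[
h^{-3/2}E^{\pi_0}\Big[(\p_\gam c/c)_0\,(h-W_h^2)\int_0^hF_s^\top dW_s\Big],\qquad F=(\p_\al a/c^2-\p_xf_2)C.
\]
It vanishes if $F_s$ is replaced by $F_0$, so it is bounded by a constant times $\sup_{s\le h}(E^{\pi_0}|F_s-F_0|^2)^{1/2}$. This tends to $0$ because $F$ is continuous and $|F|\le R$. Hence $\Sig_n$ converges.

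Given $\mcf_{t_j}$, the process $\bar M_{t_j+\cdot}-\bar M_{t_j}$ is a copy of $\bar M$ with $X$ started at $X_{t_j}$. Also,
\[
E^x|\bar M_t|^4\le R(x),\qquad t\le3.
\]
Indeed, this holds for $L$ by \eqref{L}. For the other terms of \eqref{ML}, and for the first row in the fast case, it holds by \eqref{mom}.

Since $\ell\to\infty$ and $h\to0$, we can cut $[0,\ell]$ at observation times $0=s_0<s_1<\dots$ into pieces with lengths in $[1,3]$.
Applying Burkholder's inequality to the at most $\ell$ corresponding increments in block $i$, we get
\begin{equation}\label{four}
E|\xi_i|^4\lesssim\ell^2/T^2=k^{-2}.
\end{equation}
The functions $v_m(x)=E^x[\bar M_{s_{m+1}-s_m}^{\otimes2}]$ satisfy $|v_m|\le R$, and $\pi_0(v_m)=(s_{m+1}-s_m)\Sig_n$ by orthogonality of increments. Assumption \ref{Stability} therefore gives
\[
\big|E^x[\bar M_\ell^{\otimes2}]-\ell\Sig_n\big|\le\sum_m|P_{s_m}v_m(x)-\pi_0(v_m)|\le R(x)\sum_{m\ge0}e^{-\lambda m}.
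\]
Summing over the blocks,
\begin{equation}\label{cov}
\sumi E[\xi_i^{\otimes2}\mid\mcf_{(i-1)\ell}]=\Sig_n+O_p(k/T)\cip\Sig.
\end{equation}
A martingale difference array whose conditional covariances add up to a constant $\Sig$ in the limit, and with $\sum_iE|\xi_i|^4\to0$, satisfies $\sum_i\xi_i\cil N(0,\Sig)$ (\cite[Corollary 3.1]{HalHey80} and the Cram\'er--Wold device). This proves the second assertion.

By orthogonality and \eqref{four}, $\sum_i\xi_i^{\otimes2}$ differs from the sum in \eqref{cov} by $O(k^{-1/2})$ in $L^2$. Hence $\sum_i\xi_i^{\otimes2}\cip\Sig$, and \eqref{four} also gives $\max_i|\xi_i|\cip0$.
Under $\pb$, the vectors $(w_i-1)\xi_i$ are independent and centered, with total covariance $\sum_i\xi_i^{\otimes2}$. Their Lindeberg sum at level $\ep$ is at most
\[
\sumi|\xi_i|^2\cdot E^{\mathbf B}\Big[(w_1-1)^2;\ |w_1-1|\max_i|\xi_i|>\ep\Big]\cip0.
\]
The Lindeberg--Feller theorem, applied along almost surely convergent subsequences, gives the last assertion.
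\end{proof}

\begin{Lem}\label{lin}
There is a sequence $\btes$ satisfying \eqref{exist}. Moreover, $A_n(\tes-\theta^\star)=O_p(1)$ and
\begin{equation}\label{lin1}
A_n\hat\Gam_n(\tes-\theta^\star)=J\sumi\xi_i+o_p(1),\qquad A_n\Psi^{w-1}(\tes)=\sumi(w_i-1)\xi_i+o_p(1).
\end{equation}
\end{Lem}

\begin{proof}
For $u\in\{1,w\}$, let $\mbbh^u_{l,n}$ be $\mbbh_{l,n}$ with its $j$-th summand multiplied by $u(t_j)$.
Choose measurable maximizers $\gam^u$ of $\mbbh_{1,n}^u$ and $\al^u$ of $\mbbh^u_{2,n}(\cdot,\ges)$ over the closed parameter sets, with $(\gam^1,\al^1)=\tes$.
By \eqref{ulln}, $n^{-1}\mbbh_{1,n}^u$ converges uniformly in probability to $\mbbh_1$.
Likewise $T^{-1}\{\mbbh_{2,n}^u(\al,\gam)-\mbbh_{2,n}^u(\al^\star,\gam)\}$ converges uniformly to a continuous function, which equals $\mbbh_2(\al)-\mbbh_2(\al^\star)$ at $\gam=\gam^\star$.
Assumption \ref{Identifiability} gives first $\gam^u\cip\gam^\star$ and then $\al^u\cip\al^\star$.
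With probability tending to one the maximizers are thus interior, so that $\Psi^1(\tes)=0$ and $\mbbg_n^{\mathbf B}(\gam^w,\al^w)=0$. This proves \eqref{exist}.

By \eqref{ulln} again, $-J\p_\theta\Psi^u(\theta)$ converges uniformly to $E[u_1]\Gam(\theta)$ for a continuous matrix function $\Gam$.
All these matrices are block lower triangular, and $\Gam(\theta^\star)$ has diagonal blocks $\Gam_\gam$ and $\Gam_\al$.
The map $G\mapsto A_nGA_n^{-1}$ only multiplies the lower left block of such a matrix by $\sqrt{d_n}$.
Hence $A_n\hat\Gam_nA_n^{-1}$ converges in probability to an invertible matrix $\Gam'$. Integrating $\p_\theta\Psi^u$ along the segment from $\theta^\star$ to $\tes$ gives
\[
A_n\{\Psi^u(\theta^\star)-\Psi^u(\tes)\}=J\{E[u_1]\Gam'+o_p(1)\}A_n(\tes-\theta^\star).
\]
For $u=1$, the left side is $\sum_i\xi_i+o_p(1)=O_p(1)$ by Lemmas \ref{mart} and \ref{clt}. This gives the tightness and the first expansion.
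For $u=w-1$ the right side is then $o_p(1)$, and Lemma \ref{mart} gives the second.
\end{proof}

\subsection{Proof of Proposition \ref{balance}}
Let $\mu_n=E[Z_h^4]=3h^2+h\int z^4\nu_0(dz)$, which has the exact order $\ep_4(h)$. By \eqref{euler} and H\"older's inequality,
\[
\big\|(\D_jX)^4-C_{t_{j-1}}^4(\D_jZ)^4\big\|_1\lesssim\mu_n^{5/4}.
\]
The martingale sum $(n\mu_n)^{-1}\sum_jC_{t_{j-1}}^4\{(\D_jZ)^4-\mu_n\}$ has second moment $\lesssim\ep_8(h)/(n\mu_n^2)$. This is $O(1/n)=O(h)$ in the diffusion case and $O(1/T)$ in the pure-jump case. Thus
\begin{equation}\label{quart}
\frac1{n\mu_n}\sumj(\D_jX)^4=\frac1n\sumj C_{t_{j-1}}^4+o_p(1),
\end{equation}
and the error is $O_p(\sqrt h)$ in the diffusion case. With \eqref{ulln}, this yields
\[
b_{1,n}=\frac{\mu_n}{h}\left\{\frac{\pi_0(C^4)}{\pi_0(C^2)}+o_p(1)\right\}.
\]

\subsubsection{Pure-jump case}
The first term of $U_n$ tends to infinity in probability by \eqref{quart}, and the other two are $O_p(1)$. So $\rho(U_n)\cip0$, and the claim follows.

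\subsubsection{Diffusion case}
The argument for \eqref{quart}, with squares in place of fourth powers, gives $T^{-1}\sum_jc^2_{t_{j-1}}(\D_jX)^2=n^{-1}\sum_j(c^2C^2)_{t_{j-1}}+O_p(\sqrt h)$. By the mean value theorem in $\gam$,
\[
U_n=\frac1n\sumj(C^2-c^2)^2_{t_{j-1}}+O_p(\sqrt h+|\ges-\gam^\star|).
\]
In the fast case $\ges-\gam^\star=O_p(n^{-1/2})$ by Lemma \ref{lin}, so $U_n=O_p(\sqrt h)$. Then $\rho(U_n)\le6|U_n|^3=o_p(h)$, as required.

Otherwise $b_{1,n}\cip0$ and $U_n\cip\pi_0((C^2-c^2)^2)$, and we only have to check that this limit is positive.
Suppose not. Then $C^2=c^2>0$ on the support $S$ of $\pi_0$.
The function $P_t(\cdot,\mbbr\setminus S)$ is lower semicontinuous with $\pi_0$-integral zero, so it vanishes on $S$. Hence the continuous path started at $x\in S$ stays in $S$.
It reaches each side of $x$ with positive probability, because $(X_t-x)/\sqrt t\cil N(0,C^2(x))$ as $t\to0$.
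So $S$ is open as well as closed, and $S=\mbbr$. This puts us in the fast case, a contradiction.\qed

\subsection{Proof of Theorem \ref{se}}
Existence was shown in Lemma \ref{lin}. Multiplying \eqref{lin1} by $\hat A_nA_n^{-1}=B^\star+o_p(1)$ gives \eqref{se2}, as well as
\begin{equation}\label{both}
\hat A_n\hat\Gam_n(\tes-\theta^\star)=B^\star J\sumi\xi_i+o_p(1),\qquad J\mbbs_n=B^\star J\sumi(w_i-1)\xi_i+o_p(1).
\end{equation}
Let $\btes$ satisfy \eqref{exist}, and let $G_n$ be the average of $-T^{-1}J\p_\theta\mbbg_n^{\mathbf B}$ over the segment from $\tes$ to $\btes$.
Both $G_n$ and $\bar\Gam_n$ are block diagonal, so they commute with $\hat A_n$. By \eqref{ulln}, both converge in probability to $\diag(\Gam_\gam,\Gam_\al)$.
With probability tending to one, $\mbbg_n^{\mathbf B}(\btes)=0$ and $\mbbg_n^{\mathbf B}(\tes)=T\Psi^{w-1}(\tes)$, so that $G_n(\btes-\tes)=J\Psi^{w-1}(\tes)$. As $\mbbs_n=O_p(1)$,
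\[
\hat A_n\bar\Gam_n(\btes-\tes)=\bar\Gam_nG_n^{-1}J\mbbs_n=J\mbbs_n+o_p(1).
\]
This is \eqref{se1}. The two weak limits now follow from \eqref{both}, Lemma \ref{clt} and Slutsky's lemma, the conditional one along almost surely convergent subsequences.

If the diagonal of $\Sig$ is positive, the common limit has continuous marginals and hence a continuous distribution function. P\'olya's theorem then gives \eqref{kol}.
Finally, in a correctly specified model $\Gam_\gam=-2\pi_0((\p_\gam c/c)^{\otimes2})$ and $\Gam_\al=-\pi_0((\p_\al a/c)^{\otimes2})$. By \eqref{M1}, \eqref{M3} and the isometry, the diagonal blocks of $\Sig$ are then positive multiples of $-\Gam_\gam$ and $-\Gam_\al$, which are positive definite.\qed

\end{document}
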